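# Limits on the speedup of parallel label correcting and black-box shortest path methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how much a shortest path computation can gain from parallelism when the graph has $m$ arcs and a shortest path tree has depth at most $H$. We prove worst-case lower bounds for two classes of adaptive algorithms. The first consists of label setting and label correcting methods that examine polynomially bounded integer lengths only through relaxation tests and comparisons of two labels or two lengths. The second consists of all algorithms for networks with monotone (time-dependent) arc functions that are accessible only by evaluation. In both classes $m$ arc evaluations suffice serially, while the Bellman–Ford method uses $H$ rounds and $mH$ evaluations. We show that a deterministic algorithm needs either $\Omega(m/(H^2\log m))$ rounds or $\Omega(mH)$ evaluations. For randomized algorithms we construct graphs on which any fixed polynomial in $H$ rounds requires $mH^{1-\varepsilon}$ evaluations, and graphs with $H\le m^{\varepsilon}$ on which $m^{1-\varepsilon}$ rounds require $m^{1+\delta(\varepsilon)}$ evaluations.

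*Keywords:* Shortest path problem; Label correcting method; Auction algorithm; Parallel speedup; Lower bounds

## 1. Introduction

In this paper we study the parallel computation of shortest distances to a destination in a directed graph with $m$ arcs. The standard methods keep a price, or label, at each node, and their basic operation is the *evaluation* of an arc $(i,j)$ at a price of node $j$. Dijkstra's method evaluates each arc once, but it treats the nodes one at a time. If some shortest path tree has depth $H$, the Bellman–Ford method finishes in $H$ parallel rounds, but it makes $mH$ evaluations. With hindsight one can have both advantages: $m$ evaluations in $H+1$ rounds compute and verify all the distances.

Polymenakos and Bertsekas [16] parallelized the auction algorithm of [3] by letting asynchronous processors share a price vector. They found graphs of large diameter unfavorable for the auction method, and they questioned the potential of parallel label setting and label correcting methods. Good experimental results for label correcting methods were reported later [4,7]. In terms of $m$ and $H$, however, the work bounds in [7] for the stepping methods that use no preprocessing are of order $mH$ up to logarithmic factors, as for Bellman–Ford. This leaves a basic question. When shortest paths have few arcs, can some rule for choosing the next evaluations give a speedup nearly proportional to the number of processors?

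We show that the answer is negative for two classes of algorithms, defined in Section 2. A *label method* works with ordinary lengths, which it examines through relaxation tests and comparisons of two labels or two lengths. A *black-box algorithm* works with monotone arc functions, which it may evaluate at arbitrary points, and is otherwise unrestricted. The forward scheme of [16], applied to such functions, is a black-box algorithm. For both classes we prove the following, on sparse acyclic graphs that are known to the algorithm in advance.

- A deterministic algorithm needs $\Omega(m/(H^2\log m))$ rounds or $\Omega(mH)$ evaluations in the worst case (Proposition 3.1). Hence Bellman–Ford is optimal within a constant factor for every number $k$ of processors with $H^3\log m\le k\le m$.
- For all constants $A\ge1$ and $\varepsilon>0$ there is a family of graphs, with $H$ polynomially related to $m$, on which a randomized algorithm with $H^A$ rounds needs $mH^{1-\varepsilon}$ evaluations (Proposition 4.2).
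- For every $\varepsilon>0$ there are $\delta>0$ and a family of graphs, with $H\le m^\varepsilon$, on which a randomized algorithm with $m^{1-\varepsilon}$ rounds needs $m^{1+\delta}$ evaluations (Proposition 4.3).

The closest earlier lower bounds concern serial computation. Eppstein [9] treats sequences of relaxations that are fixed in advance. Atalig et al. [2] treat adaptive methods. Our label methods include the parallel version of their model, and we borrow from them the marking of tested arcs and the masking of comparisons by a Golomb ruler. Once labels may be compared, their bound needs negative lengths, because Dijkstra's method is then available. Our lengths are positive, and the extra work is caused entirely by the limit on the number of rounds. Kociumaka and Polak [14] show, under a complexity hypothesis, that Bellman–Ford is optimal when the number of arcs is a constraint on the path, which is a different problem. Mulmuley and Shah [15] prove a logarithmic lower bound on parallel time for machines without bit operations. We know of no earlier tradeoff between rounds and evaluations for either of our classes.

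There are parallel algorithms for ordinary lengths that lie outside both classes. For polynomially bounded integer lengths, methods that combine reduced lengths with shortcuts attain nearly linear work and parallel time $n^{1/2+o(1)}$ on $n$ nodes [5,17]. Tradeoffs for real lengths are given in [12,13]. Our hard instances for label methods have polynomially bounded integer lengths, so Proposition 4.3 shows that no label method can match [5,17]. Our bounds do not cover the reverse iterations of the two-sided auction algorithm.

In Section 2 we define the two classes and reduce both to one combinatorial game. In Section 3 we analyze this game for deterministic algorithms. In Section 4 we give a different, recursive construction for randomized algorithms. Section 5 discusses the consequences for speedup and the scope of the results.

## 2. The computational model

We are given a directed graph with nodes $0,1,\dots,n$ and $m$ arcs. The destination is $d=0$ and the origin is $s=n$. All our graphs are *ordered*, meaning that $i>j$ for every arc $(i,j)$ and that every node $i\ge1$ has a *direct arc* $(i,d)$. Logarithms are to base 2.

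An *instance* assigns to each arc a nondecreasing function $f_{ij}:\mathbb R\to\mathbb R$ with $f_{ij}(x)>x$. Ordinary lengths correspond to $f_{ij}(x)=a_{ij}+x$. With the arcs reversed, the general case is the earliest arrival problem in a time-dependent network without overtaking [8]. The optimal prices are defined by

$$p_d=0,\qquad p_i=\min_{\{j\mid (i,j)\text{ is an arc}\}} f_{ij}(p_j)\quad (i\neq d). \tag{2.1}$$

An instance has *depth at most $H$* if every node is joined to $d$ by a path of at most $H$ arcs, each satisfying $p_i=f_{ij}(p_j)$. The task is to find $p_s$, so our lower bounds also hold for the problems with many origins.

An algorithm proceeds in rounds. It chooses the evaluations of a round from the results of earlier rounds, and all other computation is free. We consider two classes:

- A *black-box algorithm* may evaluate $f_{ij}(x)$ for any arc and any real $x$. It outputs a number.
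- A *label method* is applied to ordinary lengths. Initially $d$ has the label $0$ and each other node $i$ has the label $a_{id}$. An evaluation selects an arc $(i,j)$ and any label $y$ that $j$ received before the current round. If $a_{ij}+y<a_{id}$, this sum becomes an additional label of $i$. Otherwise it is discarded. The method learns which case occurred. It may also compare any two labels, or any two arc lengths, at no cost. It has no other access to the numbers, and it outputs a label of $s$.

A label method can carry out the usual relaxation test, and it can use out-of-date labels. Examples are the methods of Dijkstra and Bellman–Ford, and any candidate list or stepping rule that is driven by the order of the labels.

A *$(T,W)$-algorithm* stops after at most $T$ rounds and $W$ evaluations, whatever answers it receives. Any algorithm can be cut off at these limits. A randomized algorithm *solves* a set of instances if it is correct on each of them with probability at least $2/3$.

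We now describe the *probing game* on an ordered graph.

- A *configuration* declares each arc *live* or *dead*, and gives each live arc a *rank* in $\{0,\dots,n\}$. Direct arcs are live and have rank 0. Live arcs leaving the same node have distinct ranks.
- The *best arc* of a node is its outgoing live arc of highest rank. The *depth* of the configuration is the largest number of arcs on a path of best arcs.
- Initially the direct arcs are *revealed*. A node is *settled* if it is $d$ or if its best arc has been revealed.
- In each round the player *probes* a set of arcs. A probe of $(i,j)$ succeeds if the arc is live and $j$ was settled at the start of the round. The arc and its rank are then revealed. Otherwise the player learns only that the probe failed.

The player is not told which nodes are settled, and *wins* if $s$ is settled at the end. A $(T,W)$-player uses at most $T$ rounds and $W$ probes. An *opponent* answers the probes round by round, seeing nothing else, and finally names a configuration for which all its answers were correct. In particular, it may draw a configuration at random before the game.

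**Lemma 2.1.** *To each configuration of depth at most $H$ one can assign an instance of depth at most $H$, with positive integer lengths of size $O(n^5)$, so that the following holds. For every $(T,W)$ label method there is a $(T,W)$-player who wins whenever the method is correct on the assigned instance.*

**Proof.** Let $R=n+1$ and $\phi_i=3R^2(2ni^2+i)$. For $i>j$ the number $2n(i^2-j^2)+(i-j)$ determines $i$ and $j$. Hence the differences $\phi_i-\phi_j$ are distinct positive multiples of $3R^2$. Let $h_i$ be the number of best arcs on the path from $i$ to $d$. Define

$$y_{ij}=\begin{cases}\phi_i-R(n+2-h_i)&\text{if $(i,j)$ is the best arc of $i$},\\ \phi_i-r&\text{if $(i,j)$ is any other live arc, of rank $r$},\\ \phi_i&\text{if $(i,j)$ is dead}.\end{cases}$$

Put $p_d=0$, $p_i=\min_j y_{ij}$ and $a_{ij}=y_{ij}-p_j$. The minimum is attained by the best arc, so $p$ solves (2.1) and the depth is at most $H$.

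Each $y_{ij}$ lies in $[\phi_i-R^2,\phi_i]$. Thus $a_{ij}$ is within $R^2$ of $\phi_i-\phi_j$. The lengths are therefore positive, and their order does not depend on the configuration. The values $y_{ij}$ at different nodes $i$ are ordered as the nodes are. Among the live arcs leaving one node, a higher rank gives a smaller value.

We claim that every label of a node $i\ne d$ is the value of a live arc leaving $i$. We also claim that an evaluation of a nondirect arc $(i,j)$ at a label $y$ is retained exactly when the arc is live and $y=p_j$. We argue by induction on the rounds. A dead arc gives a sum of at least $\phi_i\ge a_{id}$. For a live nondirect arc we have $a_{id}=\phi_i$, and $y=p_j$ gives the sum $y_{ij}<\phi_i$. Any other label $y$ of $j$ satisfies

$$y-p_j\ \ge\ R(n+2-h_j)-n\ >\ R(n+1-h_j)\ \ge\ \phi_i-y_{ij}.$$

The last step is an equality for a best arc, since then $h_i=h_j+1$. For any other live arc it follows from $r<R$. Hence the sum exceeds $\phi_i$ and is discarded. This proves both claims.

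The player represents labels by revealed arcs, and so can answer all comparisons. When the method evaluates a nondirect arc $(i,j)$ at the smallest label of $j$, the player probes $(i,j)$. That label equals $p_j$ exactly when $j$ is settled, so the probe succeeds exactly when the sum is retained. All other evaluations are discarded. Finally, the label $p_s$ is available only if $s$ is settled. □

For black-box algorithms we must also show that evaluations at points other than labels do not help.

**Lemma 2.2.** *For every $(T,W)$ black-box algorithm there are a $(T,W)$-player with a private random vector $\xi$, and a rule assigning an instance of depth at most $H$ to $\xi$ and a configuration of depth at most $H$, with the following property. Against any opponent, the probability that the player loses and the algorithm is correct on the assigned instance is at most $1/10$.*

**Proof.** Let $\Lambda=10n(n+1)(W+1)2^{W+1}$. Let $\xi_{jr}$, for $1\le j\le n$ and $1\le r\le n+1$, be independent and uniform on $\{0,\dots,\Lambda-1\}$. Define

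$$\theta_j=5j+\sum_{q=1}^{n+1}\xi_{jq}\Lambda^{-q},\qquad y_j(r)=5j+\sum_{q=1}^{r}\xi_{jq}\Lambda^{-q}+2\Lambda^{-r}.$$

Then $5j\le\theta_j<y_j(n+1)<\dots<y_j(0)=5j+2$. Let $p_j=y_j(r)$, where $r$ is the rank of the best arc of $j$. Put $f_{id}(x)=x+5i+2$. For $j\neq d$ put $f_{ij}(x)=\max\{x+1,g_{ij}(x)\}$, where

$$g_{ij}(x)=\begin{cases}5i&\text{if }x\le\theta_j,\\ y_i(r)&\text{if $\theta_j<x\le p_j$ and $(i,j)$ is live with rank $r$},\\ 5i+2&\text{otherwise}.\end{cases} \tag{2.2}$$

These functions are nondecreasing. The vector $p$ solves (2.1), and the best arcs attain the minima.

The player draws $\xi$, runs the algorithm, and probes each nondirect arc that the algorithm evaluates. If the probe of $(i,j)$ succeeds, the player knows its rank, and also knows $p_j$ because $j$ is settled. The correct value can then be returned. If the probe fails, the player returns the value for a dead arc.

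Let $r_j$ denote the highest rank revealed at $j$ so far. Say that a *hit* occurs if the algorithm evaluates an arc $(i,j)$ at a point of $(\theta_j,\,y_j(r_j+1)]$, or outputs a point of this interval with $j=s$. If $j$ is unsettled, then $p_j\le y_j(r_j+1)$. So in the absence of hits all returned values are correct, and the output can equal $p_s$ only if $s$ is settled.

It remains to bound the probability of a hit. Fix $j$ and $r\le n$, and condition on all random choices except the digits $\xi_{jq}$ with $q>r$. As long as $r_j\le r$, the play depends on these digits only through at most $W$ tests of the form $x\le\theta_j$. Hence all points submitted during this period belong to a fixed set of at most $2^W(W+1)$ numbers. Each of them can lie in $(\theta_j,y_j(r+1)]$ for at most two values of $\xi_{j,r+1}$. Summing over $j$ and $r$ gives the bound $1/10$. □

The functions in this proof have at most four linear pieces. They are described by polynomially many bits when $W$ is polynomial in $m$.

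**Proposition 2.1.** *Fix an ordered graph, and consider configurations and instances of depth at most $H$.*

*(a) If some deterministic opponent defeats every $(T,W)$-player, then no deterministic $(T,W)$-algorithm of either class solves all instances.*

*(b) If, for some random configuration, every $(T,W)$-player wins with probability at most $1/2$, then no randomized $(T,W)$-algorithm of either class solves all instances.*

*For label methods, positive integer lengths of size $O(n^5)$ suffice.*

**Proof.** For label methods apply Lemma 2.1. For black-box algorithms apply Lemma 2.2. In case (a) it gives a value of $\xi$ for which the algorithm is wrong. In case (b) it bounds the average probability of a correct output by $1/2+1/10<2/3$. □

## 3. A lower bound for deterministic algorithms

Both of our constructions are built from *units*. A unit consists of an *entry* node, $w$ *port* nodes and an *exit* node. There is an arc from each port to the entry, and an arc from the exit to each port. A probe from a port to the entry fails while the entry is unsettled. So each time the entry receives a better arc, the $w$ ports must be examined again.

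Let $N,G\ge1$ be integers, and let $\lambda=\lfloor\log N\rfloor+1$ and $w=G\lambda$. We use the intervals of Fenwick's data structure [11], with the following notation:

$\ell(a)$: The largest power of 2 that divides $a$.

$I_a$: The set of integers $b\le N$ with $a\le b<a+\ell(a)$.

$C_f$: The set of terms not exceeding $N$ in the sequence $a_1=f+1$, $a_{q+1}=a_q+\ell(a_q)$.

The sets $I_a$ with $a\in C_f$ partition $\{f+1,\dots,N\}$. We have $|C_f|\le\lambda$, since $\ell$ at least doubles along the sequence. Each $b$ belongs to at most $\lambda$ sets $I_a$, at most one for each value of $\ell(a)$.

The graph has units $1,\dots,N$ and *hubs* $[a,g]$ for $1\le a\le N$ and $1\le g\le G$. Besides the direct arcs and the arcs inside the units, it has:

- an arc from the entry of unit $b$ to $[a,g]$ whenever $b\in I_a$;
- an arc from $[a,g]$ to the exit of unit $f$ whenever $a\in C_f$;
- an arc from $s$ to every exit.

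Placing the hubs $[a,\cdot]$ just before unit $a$ makes the graph ordered. It has $\Theta(Nw)$ nodes, and counting the arcs gives

$$2Nw\le m\le10Nw. \tag{3.1}$$

We now describe the opponent. It keeps for each unit a *generation*, initially 0, and a set of *marked* ports, initially empty. A unit is *exhausted* if all its ports are marked. All units are initially *active*, and a unit that is *retired* never becomes active again. Initially only the direct arcs are declared live.

**Typical round of the opponent.**

- **Step 1 (Marking).** In each active unit, mark the ports whose arcs to the entry are probed in this round.
- **Step 2 (Promotion).** For $g=G-1,\dots,0$, let $f$ be the first active unit of generation $g$. If $f$ exists and is exhausted, we say that $f$ *fires*, and we do the following. List the active units of generation $g$ in increasing order. Take the longest initial segment of exhausted units, and let $f'$ be its last member. Choose a port $q$ of $f$ that became marked in this round. Declare live, with rank 1, the arc from $q$ to the entry of $f$, the arc from the exit of $f$ to $q$, and the arcs from the hubs $[a,g+1]$ with $a\in C_f$, $a\le f'$, to the exit of $f$. Retire $f$. For every other unit $b$ of the segment, find $a\in C_f$ with $b\in I_a$, and declare live, with rank $g+1$, the arc from the entry of $b$ to $[a,g+1]$. Raise the generation of $b$ to $g+1$ and erase its marks. If $g+1=G$, retire $b$.
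- **Step 3 (Answers).** Let a probe of $(i,j)$ succeed if this arc has been declared live, and either $j=d$ or the declared arc of highest rank leaving $j$ was revealed before this round.

When the player stops, the opponent looks for an active unit with an unmarked port $q$. If there is one, it declares live, with rank 1, the three arcs of the path from $s$ through the exit and $q$ to the entry of that unit. All arcs that were never declared live are dead.

The analysis has two parts:

- We show that the opponent is well defined and that its answers agree with the final configuration (Lemmas 3.1 and 3.2).
- We show that a player with few rounds and few probes leaves some unit active (Proposition 3.1).

**Lemma 3.1.** *Initially and after every round:*

*(a) The generations of the active units are nonincreasing in the unit number.*

*(b) The first active unit of each generation is not exhausted.*

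*Furthermore, no hub is used in two firings.*

**Proof.** Both properties hold initially. A firing retires or promotes an initial segment of a generation, which preserves (a). The next unit of that generation is not exhausted, by the maximality of the segment, and promoted units have no marks. This preserves (b). In particular, the port $q$ in Step 2 exists.

A firing in generation $g$ uses only hubs $[a,g+1]$ with $f<a\le f'$. By (a), every unit of generation at most $g$ that remains active lies beyond $f'$. Later firings in generation $g$ therefore use only hubs with $a>f'$. □

**Lemma 3.2.** *The answers of the opponent are correct for the final configuration, which has depth at most $4G+1$.*

**Proof.** Treat the final declarations as an extra round without probes. Let $(i,j)$ be a nondirect arc that is declared live in round $t$. We establish two facts.

First, no arc leaving $j$ is declared live after round $t$. This is clear in the extra round. In other rounds $j$ belongs to a unit that is being retired, or it is a hub that will not be used again.

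Second, $j$ was unsettled at every probe of $(i,j)$ before round $t$. If $j$ is a port, an exit or a hub, its best arc is declared only in round $t$, and so was not revealed earlier. Suppose that $j$ is an entry. Then the port $i$ was unmarked at the start of round $t$. If the unit has generation 0, the arc was never probed before. Otherwise it was not probed between round $t$ and the round $t'$ of the last promotion of the unit. The best arc of $j$ was declared in round $t'$, so $j$ was unsettled at the start of all rounds up to and including $t'$.

By induction on the rounds, the second fact justifies the failures reported for $(i,j)$ before round $t$. The first fact shows that from round $t$ on, Step 3 agrees with the rule of the game. Probes of dead arcs always fail.

Finally, an entry of final generation $g+1$ is joined by four best arcs to an entry of final generation $g$. Hence an entry of generation $g$ has depth $4g+1$. Every other node is within three best arcs of $d$ or of an entry of generation less than $G$. □

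**Proposition 3.1.** *For all integers $H\ge5$ and $N\ge1$ there is an ordered graph with $m=\Theta(NH\log 2N)$ arcs and $\Theta(m)$ nodes with the following property. If a deterministic $(T,W)$ label method or black-box algorithm solves all instances of depth at most $H$ on this graph, then*

$$T>\frac{m}{2H^2\log m}\qquad\text{or}\qquad W>\frac{mH}{240}. \tag{3.2}$$

**Proof.** Take $G=\lfloor(H-1)/4\rfloor$, so that $4G+1\le H\le8G$. At most $G$ units fire in each round. A unit that reaches generation $G$ has been exhausted $G$ times, and so has received at least $Gw$ probes. The number of retired units is therefore at most

$$GT+\frac{W}{Gw}.$$

Suppose that both inequalities in (3.2) fail. By (3.1) and $\lambda\le\log m$, each of the two terms is at most $N/3$. Some unit thus remains active, and by Lemma 3.1(b) some active unit has an unmarked port. The opponent then gives $s$ a best arc that has not been revealed, and the player loses. The result follows from Lemma 3.2 and Proposition 2.1(a). □

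## 4. Lower bounds for randomized algorithms

The opponent of Section 3 depends on seeing the probes. Against a randomized algorithm the configuration must be chosen in advance. This is a real difficulty, since processing nodes in random order can greatly reduce the number of label changes [6].

In Section 4.1 we introduce a scheduling game in which most of the available tasks will later be superseded. In Section 4.2 we show that a fast strategy must execute many such tasks. In Section 4.3 we embed the scheduling game in the probing game, and in Section 4.4 we choose the parameters.

### 4.1. A scheduling game

We use the depth-robust graphs of Erdős, Graham and Szemerédi [10], in the form developed for parallel pebbling bounds by Alwen, Blocki and Pietrzak [1, Theorem 4.1]. For each $\gamma>0$ and all large $B$, that result gives an acyclic graph on $B$ vertices with indegree $O_\gamma(\log B)$ and the following property. Whenever $\alpha+\beta<1-\gamma$, deleting any $\alpha B$ vertices leaves a directed path with at least $\beta B$ vertices.

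**Lemma 4.1.** *For every $\eta\in(0,1)$ and all large $B$, there is a graph $\Gamma$ on $\{1,\dots,B\}$ whose edges go from smaller to larger vertices and include all pairs $(a,a+1)$, such that:*

*(a) All indegrees and outdegrees are at most $D=O_\eta(\log B)$.*

*(b) Every set of at least $\eta B$ vertices contains a directed path with at least $\eta B/4$ vertices.*

**Proof.** Take the cited graph with $\gamma=\eta/4$, numbered in topological order. At most $\eta B/4$ vertices have outdegree greater than $4/\eta$ times the indegree bound. Delete their outgoing edges, and add the edges $(a,a+1)$. A set of at least $\eta B$ vertices contains at least $3\eta B/4$ vertices that lost no outgoing edge. Apply the cited property with $\alpha=1-3\eta/4$ and $\beta=\eta/4$. □

Fix $\eta,\rho,\sigma\in(0,1)$ with $\sigma+61\eta<1$. Fix $B\ge22/(\eta\rho\sigma)$ large enough for Lemma 4.1, and set

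$$M=\lceil D/\eta\rceil,\qquad Q=DM,\qquad K=\left\lceil \frac{Q}{\eta\rho}\right\rceil,\qquad \kappa=\frac{1-\rho}{\rho Q}. \tag{4.1}$$

The remaining parameter $L$ will tend to infinity.

A *cell* is a sequence of $L$ pairs from $\{1,\dots,B\}\times\{1,\dots,K\}$. A *block of level $l$* is the set of cells with a given prefix of length $L-l$. For $l\ge1$ it splits into $BK$ blocks of level $l-1$, which we call its *columns*. The first component of the next pair is the *position* of the column. Thus each vertex of $\Gamma$ is the position of $K$ columns.

We define a tree of *jobs*. Each job has a block and a *budget*.

- The root job has the block of level $L$ and the budget $\lfloor\rho L\rfloor$.
- A job of level $l\ge1$ and budget $b\ge1$ is *composite*. On each of its columns it has a *first child*, of budget $b-1$, and a *second child*, of budget $b$. For each edge $(a,a')$ of $\Gamma$ it also has $M$ *links*, which leave position $a$ and enter position $a'$.
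- Every other job is *simple*. A *visit* is a pair consisting of a simple job and a cell of its block.

The visits to a cell correspond to sequences of choices between a first and a second child. We order them lexicographically, with a second child *later* than a first child. Below a job of level $l$ and budget $b$, the number $V(l,b)$ of visits to a cell satisfies

$$V(l,b)=V(l-1,b-1)+V(l-1,b),\qquad V(0,b)=V(l,0)=1. \tag{4.2}$$

Hence $V(l,b)=\sum_{i\le b}\binom li$. For $V=V(L,\lfloor\rho L\rfloor)$ we obtain

$$V\le2^L,\qquad V\le\rho^{-\rho L}(1+\rho)^L\le(e/\rho)^{\rho L}. \tag{4.3}$$

The hidden data of the game is a random *plan*. For each composite job and each position $a$, independently, the following choices are made.

- The links leaving $a$ receive distinct columns at position $a$, uniformly at random. These columns are their *carriers*. Each of these links also receives a uniformly random *trigger cell* in its carrier.
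- If $a\ge2$, the other columns at position $a$ are called *plain*. Independently, each plain column is *quiet* with probability $\rho$. Otherwise it is *attached* to a uniformly random link entering $a$.

Given a job $J$ and a cell $x$ in its block, descend from $J$ toward $x$. Take the second child whenever the column of $x$ is attached, and the first child otherwise. Let $\operatorname{last}(J,x)$ be the visit reached. The *final visit* of $x$ is $\operatorname{last}(\text{root},x)$. A link of $J$ with trigger cell $x$ has the visit $\operatorname{last}(J,x)$ as its *trigger*.

The game is played in rounds. The root is *open* from the start, and the first children of an open job are open. A visit is open if its job is open. In each round a strategy *executes* any set of open visits not executed before. A link *fires* in the round in which its trigger is executed. At the end of that round the strategy learns the link, its trigger and the columns attached to it, and the second children on those columns become open. An execution is *paid* if no later visit to the same cell is open at the start of its round.

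### 4.2. The number of paid executions

Fix a deterministic strategy with at most $T$ rounds. Let $x$ be a uniformly random cell, independent of the plan. We use the following notation:

$\tau$: The round in which the final visit of $x$ is executed, or $\infty$ if it is never executed.

$J_l$: The job of level $l$, if there is one, on the descent from the root to this visit.

$t_J(a,a')$: The round in which the last of the $M$ links of $J$ on the edge $(a,a')$ fires, or $\infty$ if one of them never fires.

We call $l$ a *quiet level* if $J_l$ exists and is composite, and the column of $x$ in $J_l$ is quiet. Let $a$ be the position of this column. A quiet level is:

- *early* if $\tau<\infty$ and some link of $J_l$ entering $a$ has not fired before round $\tau$;
- *late* if $\tau<\infty$ and $\tau>t_{J_l}(a,a')$ for some edge $(a,a')$;
- *free* if the column contains no trigger cell of a link of any $J_{l'}$ with $l'>l$.

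Let $Z$ be the number of quiet levels that are both early and free. At such a level the strategy cannot yet tell whether the column is quiet or attached. The next lemma turns this uncertainty into paid executions.

**Lemma 4.2.** *The expected number of paid executions is at least*

$$(BK)^L\,E\big[\mathbf 1_{\{\tau<\infty\}}(1+\kappa)^Z\big].$$

**Proof.** Take a plan $\omega$, a cell $x$ with $\tau<\infty$, and any set $Y$ of early free levels. Let $v$ be the final visit of $x$. Form a plan $\omega'$ as follows. At each level in $Y$, attach the column of $x$ to the first link entering its position that has not fired before round $\tau$. At most $Q$ links enter a position, so

$$P(\omega')\ge\kappa^{|Y|}P(\omega).$$

A change in $J_l$ can alter a trigger only if the link belongs to $J_l$ or to an ancestor of $J_l$, and its trigger cell lies in the changed column. The trigger cells of $J_l$ lie in carriers, and those of the ancestors avoid the column because the level is free. Hence no trigger changes.

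The two runs therefore agree until one of the chosen links fires, and $v$ is executed in round $\tau$ under $\omega'$ as well. Any later visit to $x$ takes a second child at a level where $v$ takes a first child. Under $\omega'$ that column is either unattached, or attached to a link that has not fired before round $\tau$. So no later visit is open, and the execution of $v$ is paid.

The map $(\omega,x,Y)\mapsto(\omega',v)$ is injective. Indeed, $x$ is the cell of $v$, and $Y$ is the set of levels at which $v$ takes a first child on a column attached in $\omega'$. Making those columns quiet recovers $\omega$. Summing $\kappa^{|Y|}P(\omega)$ over all triples gives the result. □

We must now show that $Z$ is usually large. We first bound the late levels.

**Lemma 4.3.** *Each level is quiet and late with probability at most $\eta\rho$.*

**Proof.** A level is quiet with probability at most $\rho$. Condition on this event, on the job $J=J_l$ and on the position $a$, and fix an edge $(a,a')$. The cell $x$ and the $M$ trigger cells on this edge lie in $M+1$ distinct columns. Condition also on the unordered set of these cells and on the rest of the plan.

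What remains random is the assignment to these cells of $M+1$ roles, namely the $M$ links and the role of $x$. All assignments are equally likely. None of the $M+1$ columns is attached, so the final visits of the cells, and the triggers of all other links, do not depend on the assignment. The role of a cell therefore affects the run only when its final visit is executed.

List these executions in order of time, breaking ties in a fixed way. Each in turn has a role that is uniform among those remaining. The event $t_J(a,a')<\tau$ requires that the first $M$ all be triggers, which has probability at most $1/(M+1)$. There are at most $D$ edges leaving $a$, and $D/(M+1)\le\eta$. □

A quiet level that is neither early nor late is treated at just the right time. The following lemma shows that this can happen at many levels only if there are many rounds.

**Lemma 4.4.** *Let $L$ be sufficiently large, and suppose that*

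$$T\le(\eta\rho\sigma B/22)^{\sigma\rho L}. \tag{4.4}$$

*Then $P\big(\tau<\infty,\ Z<(1-\sigma-61\eta)\rho L\big)\le1/6$.*

**Proof.** For a given plan and a composite job $J$, define the *window* of position $a$ as the set of rounds $t\le T$ with

$$t_J(a'',a)<t\le t_J(a,a')\quad\text{for all edges $(a'',a)$ and $(a,a')$ of $\Gamma$},$$

where either inequality is omitted if there is no corresponding edge. If $\tau<\infty$ and a quiet level is neither early nor late, then $\tau$ lies in the window of the position of $x$.

If $(a,a')$ is an edge, every round in the window of $a$ precedes every round in the window of $a'$. So along a directed path of positions with nonempty windows, the windows are pairwise disjoint. Start with all positions that have nonempty windows. By Lemma 4.1(b) we can remove at most $4/\eta$ directed paths so that fewer than $\eta B$ positions remain. Call the remaining positions *exceptional*. Each round then lies in the windows of at most $4/\eta$ nonexceptional positions of $J$.

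Call a level $l$ *pinned* if $J_l$ is composite, the position of $x$ in $J_l$ is nonexceptional, and its window contains $\tau$. Fix the plan, a round $t$ and a set of $z=\lceil\sigma\rho L\rceil$ levels. Expose the coordinates of $x$ from the root downward. The probability that at all these levels $x$ has a nonexceptional position whose window contains $t$ is at most $(4/(\eta B))^z$. Hence, by (4.4),

$$P(\text{at least $z$ levels are pinned})\le T\binom Lz\Big(\frac4{\eta B}\Big)^z\le T\Big(\frac{4e}{\eta\rho\sigma B}\Big)^z\le2^{-\sigma\rho L}. \tag{4.5}$$

Next, call a level $l$ with $J_l$ composite *bad* if one of the following four events occurs.

1. *The column of $x$ is not plain.* This has probability at most $Q/K+1/B\le2\eta\rho$.
2. *The level is quiet and late.* This has probability at most $\eta\rho$, by Lemma 4.3.
3. *The level is quiet and not free.* The job $J_{l'}$ has at most $BQ$ trigger cells. Given the plan and $J_{l'}$, the cell $x$ shares its block of level $l-1$ with a given one of them with probability $(BK)^{-(l'-l+1)}$. Summing over $l'>l$ gives at most $Q/K\le\eta\rho$.
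4. *The level is quiet and the position of $x$ is exceptional.* Let $X_a$ be the fraction of the columns at position $a$ of $J_l$ that are quiet. The identity of $J_l$ is independent of its own part of the plan. So $X_a$ has mean at most $\rho$ and variance at most $\rho/K\le(\eta\rho)^2$, where we use $Q\ge1/\eta$. Whatever the exceptional set is,

$$\frac1B\sum_{a\text{ exceptional}}X_a\le\eta\rho+\frac1B\sum_a\max\{X_a-\rho,0\}.$$

Taking expectations, the fourth event has probability at most $2\eta\rho$.

The expected number of bad levels is thus at most $6\eta\rho L$. By Markov's inequality it exceeds $60\eta\rho L$ with probability at most $1/10$.

Finally, each step of the descent takes a first child with conditional probability at least $\rho$. The descent stops only after $L$ steps, or after $\lfloor\rho L\rfloor$ first children. By the law of large numbers it takes at least $(1-\eta)\rho L$ first children, with probability tending to 1.

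If $\tau<\infty$, a level that takes a first child and is neither bad nor pinned is quiet, early and free. So, outside an event of probability $1/10+o(1)$, either $\tau=\infty$ or

$$Z\ge(1-\eta)\rho L-60\eta\rho L-\sigma\rho L.\qquad\square$$

The bounds of Lemmas 4.2 and 4.4 extend to randomized strategies by averaging.

### 4.3. Embedding in the probing game

Give each cell $2V$ units with $w=VQ$ ports each. Create a node for each link, and a *hub* for each second child. The hub of the root is $d$. A first child shares the hub of its parent, and a visit has the hub of its job. Different visits to one cell have different hubs. Besides the direct arcs and the arcs inside the units, the graph has arcs:

- from each entry to the hubs of all visits to its cell;
- from each link of a job $J$ leaving position $a$ to all exits of the cells at position $a$ of $J$;
- from the hub of each second child of $J$ at position $a$ to all links of $J$ entering $a$;
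- from $s$ to every exit.

List the cells lexicographically. Just before the first cell at position $a$ of $J$, place the links of $J$ entering $a$, followed by the hubs of the second children at $a$. This makes the graph ordered.

A cell lies in $V-1$ composite jobs and in $V-1$ second children. Each of the four kinds of arcs above therefore numbers at most $2Vw$ per cell. There are $4Vw$ arcs inside the units of a cell, and at most $12Vw$ nodes per cell. Hence the graph has $\Theta(m)$ nodes, and

$$(BK)^L\le m\le24Vw(BK)^L=24QV^2(BK)^L. \tag{4.6}$$

We now define a random configuration. Draw a plan. Call a job *realized* if every second child on its line of descent from the root, including itself, lies on an attached column. A visit is realized if its job is. Open jobs are realized, and so are the triggers of the links of a realized job.

Number the visits to each cell $0,\dots,V-1$ in order. Assign them to distinct units of the cell uniformly at random. For each visit $v$ choose a uniformly random port of its unit. The arc from this port to the entry is the *key* of $v$. These choices are independent of the plan. The live nondirect arcs are the following, with rank 1 unless stated otherwise.

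(i) For a realized visit $v$ with number $r\ge1$: the arcs of rank $r$ to the hub of $v$ from the entries of all units of its cell that are not assigned to earlier visits.

(ii) For a realized visit $v$: its key, and the arc from the exit of its unit to the chosen port.

(iii) For a link of a realized job: the arc from the link to the exit of the unit of its trigger.

(iv) For a realized second child: the arc from its hub to the link to which its column is attached.

(v) For one independent, uniformly random cell $x$: the arc from $s$ to the exit of the unit of the final visit of $x$.

Note that for a realized visit $v$, the best arc of the entry of its unit leads to the hub of $v$.

**Lemma 4.5.** *The configuration has depth at most $5V$.*

**Proof.** Consider a realized job of level $l$ and budget $b$ whose hub has depth $h$. We claim that the exits of the realized visits below it have depth at most $h+5V(l,b)-2$. For a simple job this depth is $h+3$. For a composite job, the claim for the first children shows that the hubs of the realized second children have depth at most $h+5V(l-1,b-1)$. The claim for the second children and (4.2) complete the induction. Every other node has depth at most 1, or is no deeper than one of these exits, or has its best arc to one of them. □

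**Lemma 4.6.** *For every $(T,W)$-player there is a randomized strategy for the scheduling game, with at most $T$ rounds, such that:*

*(a) The player wins with probability at most $P(\tau<\infty)$.*

*(b) The expected number of paid executions is at most $2W/(Vw)$.*

**Proof.** We may assume that the player is deterministic. The strategy draws the units and the keys itself, and runs the player on the configuration without arc (v). It executes a visit in the round in which the key of that visit is first revealed.

We check by induction on the rounds that this is possible. Following best arcs, we see that:

- a link of a realized job can be settled only after the key of its trigger is revealed, that is, after the link fires;
- the hub of a realized second child can be settled only after its link is settled, and hence only after the child opens;
- the entry, the chosen port and the exit of a realized visit can be settled only if its hub is settled, and hence only if the visit is open.

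So only open visits are executed. A nondirect probe can succeed only on an arc of types (i)–(iv) that belongs to an open visit, a fired link or an open second child. The strategy knows these arcs and the best arcs of their end nodes. It can therefore answer every probe.

(a) The runs with and without arc (v) agree until that arc is revealed. This can happen only after the key of the final visit of $x$ is revealed.

(b) For a visit $v$, consider the rounds at whose start $v$ is the latest open visit to its cell. Let $W_v$ count the probes from ports to entries of that cell during these rounds. Then $\sum_vW_v\le W$.

Condition on the plan and on all units and keys, except those of $v$ and of later visits to its cell. The key of $v$ is then uniform among at least $Vw$ candidates. Until it is revealed or a later visit to the cell opens, the answers do not depend on the unconditioned choices. Here we use that the arcs of type (i) for a visit depend only on the units of earlier visits. Up to that time the run therefore agrees with a fixed reference run, in which all candidates fail.

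In the reference run, consider the rounds in which $v$ is the latest open visit. List in order the distinct candidates that are probed in these rounds when the arc from their entry to the hub of $v$ has already been revealed. Let $\nu$ be their number. The visit $v$ has a paid execution exactly when its key is on this list, which has probability at most $\nu/(Vw)$. If the key is in place $i$ of the list, then $W_v\ge i$. If it is not on the list, then $W_v\ge\nu$. Hence

$$E[W_v]\ge\frac{\nu}{2}\ge\frac{Vw}2\,P(v\text{ has a paid execution}).$$

Remove the conditioning and sum over $v$. □

**Proposition 4.1.** *Let $L$ be sufficiently large, and let $T$ satisfy (4.4). If a randomized $(T,W)$ label method or black-box algorithm solves all instances of depth at most $5V$ on the above graph, then*

$$W\ge\frac m{144}\,(1+\kappa)^{(1-\sigma-61\eta)\rho L}. \tag{4.7}$$

**Proof.** By Proposition 2.1(b) and Lemma 4.5, some $(T,W)$-player wins with probability greater than $1/2$. The strategy of Lemma 4.6 then has $P(\tau<\infty)>1/2$. By Lemma 4.4, with probability at least $1/3$ we have both $\tau<\infty$ and $Z\ge(1-\sigma-61\eta)\rho L$. Lemmas 4.2 and 4.6(b) give

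$$W\ge\frac{Vw}6(BK)^L(1+\kappa)^{(1-\sigma-61\eta)\rho L},$$

and (4.6) completes the proof. □

### 4.4. Choice of the parameters

When quiet columns are rare, we recover almost all of the Bellman–Ford work.

**Proposition 4.2.** *For every $A\ge1$ and $\varepsilon\in(0,1)$ there are $\delta>0$ and arbitrarily large ordered graphs, each with $m$ arcs and a number $H\in[m^\delta,m]$, with the following property. A randomized label method or black-box algorithm that solves all instances of depth at most $H$ within $H^A$ rounds needs at least $mH^{1-\varepsilon}$ evaluations.*

**Proof.** Take $\sigma=\eta=\varepsilon/200$ and $B=\lceil\rho^{-2-2A/\sigma}\rceil$. As $\rho\to0$ we have $Q=O(\log^2(1/\rho))$, and so $1+\kappa=\rho^{-1+o(1)}$. Fix $\rho$ small enough that $B$ is admissible and

$$1+\kappa\ge(e/\rho)^{1-\varepsilon/3},\qquad(\eta\rho\sigma B/22)^\sigma\ge\rho^{-2A}>(e/\rho)^A.$$

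Let $H=5\lceil(e/\rho)^{\rho L}\rceil$, which is at least $5V$ by (4.3). For large $L$, any $T\le H^A$ satisfies (4.4). Since $1-\sigma-61\eta\ge1-\varepsilon/3$, the right side of (4.7) is $\Omega(mH^{1-2\varepsilon/3})$. This exceeds $mH^{1-\varepsilon}$ for large $L$. Finally, $H\le B^L\le m$ for large $L$, and both $\log H$ and $\log m$ are $\Theta(L)$. □

When quiet columns are common, we reach an almost linear number of rounds.

**Proposition 4.3.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and arbitrarily large ordered graphs, each with $m$ arcs, with the following property. A randomized label method or black-box algorithm that solves all instances of depth at most $m^\varepsilon$ within $m^{1-\varepsilon}$ rounds needs at least $m^{1+\delta}$ evaluations.*

**Proof.** Take $\rho=\sigma=1-\varepsilon/3$ and $\eta=\varepsilon/200$. Then $\sigma+61\eta<1$ and $\sigma\rho>1-\varepsilon$. Since $K=O(\log^2B)$, we can fix an admissible $B$ with

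$$B^\varepsilon>2,\qquad(\eta\rho\sigma B/22)^{\sigma\rho}>(4BK)^{1-\varepsilon}.$$

By (4.3) and (4.6) we have $B^L\le m\le24Q(4BK)^L$. For large $L$ it follows that $5V\le m^\varepsilon$, and that any $T\le m^{1-\varepsilon}$ satisfies (4.4). The factor multiplying $m$ in (4.7) grows exponentially in $L$, and so eventually exceeds $m^\delta$ for some $\delta>0$. □

## 5. Consequences for parallel implementations

Suppose that $k$ processors each make one evaluation per unit of time, and that communication and synchronization are free. A computation of duration $T$ is then a $(T,kT)$-algorithm. This includes asynchronous computations with out-of-date information, since our algorithms may use any earlier result. We measure speedup against the $m$ evaluations of Dijkstra's method. For both classes of algorithms we obtain the following.

- On the graphs of Proposition 3.1, the worst-case speedup of a deterministic algorithm is $O(k/H+H^2\log m)$. Bellman–Ford takes time at most $H\lceil m/k\rceil$. The optimal worst-case time is therefore $\Theta(mH/k)$ throughout the range $H^3\log m\le k\le m$.
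- Let $k=m^\alpha$ for a fixed $\alpha\in(0,1]$, and apply Proposition 4.3 with any $\varepsilon<\alpha$. On those graphs the worst-case speedup of a randomized algorithm is at most $\max\{m^\varepsilon,km^{-\delta}\}$. This falls short of linear speedup by a polynomial factor, although the depth is at most $m^\varepsilon$.

The scope of these statements is limited in three ways. First, for ordinary lengths they apply only to label methods. A method that can read numerical lengths and compute for free has no lower bound of this kind. For monotone functions all arithmetic is allowed, but the hard instances use numbers with polynomially many bits. The forward auction algorithm is covered only in this second sense.

Second, a reverse auction iteration computes $p_i-a_{ij}$, which amounts to evaluating the inverse of an arc function. Exact inverse evaluations would expose the breakpoints in (2.2). We do not know whether a similar tradeoff holds for two-sided algorithms with this operation.

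Third, for randomized algorithms we have not shown that $mH^{1-\varepsilon}$ evaluations are needed when as many as $m^{1-\varepsilon}$ rounds are allowed. Propositions 4.2 and 4.3 reach these two extremes separately.

Within the two classes, then, shallow shortest path trees do not guarantee efficient parallel computation. The repeated evaluation of arcs at prices that later change cannot be removed by any scheduling rule, even a randomized one with a complete view of the computation.
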